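# Approximation Schemes for Target Coverage with Minimum Total Movement in Mobile Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** A finite fleet of mobile sensors with equal sensing radius starts at arbitrary points of the plane and must cover a set of targets with minimum total movement. There is no limit on an individual move. Even feasibility is NP-hard, and to our knowledge no approximation guarantee was known for the general problem. For every fixed ε > 0 we give two deterministic polynomial-time guarantees on feasible instances. The first covers all targets with at most 1 + ε times the optimal movement, using at most εm extra copies of sensors, where m is the number of sensors used by an optimal schedule. The second uses no extra sensor and no more than the optimal movement, and covers a 1 − ε fraction of the targets. Unless P = NP, these linear allowances cannot be reduced to a smaller power of the numbers of sensors and targets. We also obtain a polynomial-time approximation scheme, with no relaxation of any constraint, for maximizing the number of covered targets under a total movement budget. The results allow activation costs, so they include an approximation scheme for budgeted maximum coverage by static unit disks.

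**Keywords:** approximation scheme; dynamic programming; mobile sensors; target coverage; wireless sensor network

## 1. Introduction

Sensors in a wireless sensor network are often scattered without regard to the points they must observe. Mobile sensors can repair the resulting gaps, but movement consumes much of their energy. A basic question is how much coverage a given amount of movement can buy.

Liao et al. [1,2] formulated this question as the Minimum Movement Target Coverage (MMTC) problem: cover all targets while minimizing the total distance travelled. Liang, Shen and Chen [3] observed that MMTC had no approximation algorithm. They also pointed out that a fleet may be too small to cover everything, and they maximized the number of covered targets under a distance limit for each sensor.

We apply their objective to the total movement. We show that the whole trade-off between total movement and coverage can be approximated to any fixed accuracy.

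There are two difficulties. First, distant regions compete for the same sensors, so they cannot be solved independently. Second, a region of constant size may need arbitrarily many sensors, each making a tiny move, so it cannot be solved by enumeration.

Our contributions, for sensors of equal radius in the plane without individual distance limits, are the following:

1. We give two bicriteria approximation schemes for MMTC. One covers every target, moves at most 1 + ε times the optimum, and uses an ε fraction of extra sensors. The other misses at most an ε fraction of the targets and relaxes nothing else.
2. We give a polynomial-time approximation scheme (PTAS) for maximum target coverage under a total budget. The best previous ratio that we know is 1 − 1/e − ε.
3. We show that the relaxations in the first item are needed unless P = NP.

Section 2 discusses earlier work. Section 3 defines the problems and proves the lower bound. Section 4 presents and analyzes the algorithms. Section 5 derives their consequences, and Section 6 concludes.

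## 2. Related Works

Liao et al. [1,2] solved MMTC exactly when no sensor can cover two targets, and gave heuristics for the general case. Nguyen and Liu [4] proved NP-hardness by a reduction from geometric disk cover.

Chen et al. [5] gave a PTAS for the k-sink variant, in which base stations supply unlimited numbers of sensors. Wongwattanakij et al. [6] improved its running time, and Zhao and Zhang [7] studied opening costs for the stations. With unlimited supplies, regions do not compete for sensors.

Liang et al. [3] obtained the ratio 1 − 1/e under individual distance limits. Jin et al. [8] combined individual limits with a total budget and obtained a ratio that depends on these parameters. With only a total budget, the problem is monotone submodular maximization under one matroid and one knapsack constraint. The general method of [9] therefore gives 1 − 1/e − ε.

For static unit disks, Li and Jin [10] gave a PTAS for minimum-weight cover. Chaplick et al. [11] gave a PTAS for maximum coverage when all disks have the same cost. For arbitrary costs, Bhore, Chan and Manurangsi [12] recently obtained 1 − 1/e + Ω(1), for unit disks and for many other objects.

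Several of our tools come from earlier work. Shifted grids are due to Hochbaum and Maass [13], and our nested offsets follow Chan [14]. Advancing simultaneously along several sequences of disks, linked in a path, is the idea behind the dynamic program of Li and Jin [10]. Partial enumeration is used as in [15]. The new ingredients are a normal form for short moves and a decomposition that orders the sensors together with the targets.

## 3. Preliminary and Problem Statement

### 3.1. Network Model and Problem Definition

There are N targets and M sensors at rational points of the plane. Points may coincide. The sensing radius is scaled to 1. Each sensor s has a rational activation cost a_s ≥ 0, and α ≥ 1 is a fixed integer.

A *schedule* activates some sensors and gives each a destination. A sensor s sent to p costs a_s + |s − p|^α and covers the targets within distance 1 of p. The cost of a schedule is the sum over its active sensors. Total movement is the case α = 1 with all a_s = 0.

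An *extra sensor* is a copy of an input sensor, with the same starting point and activation cost. Its cost is included in the total. Schedules have no extra sensors unless we say so.

**Definition 1.** *MMTC problem: find a schedule of minimum cost that covers all targets.*

**Definition 2.** *Maximum Target Coverage with a Total Budget (MTCTB) problem: given a rational B, find a schedule of cost at most B that covers as many targets as possible.*

We call an active sensor with its destination a *disk*, and denote it by its destination. Table 1 lists the remaining notation.

**Table 1.** Notations.

| Symbol | Definition |
|---|---|
| s_p, ℓ_p | the starting point and the moving distance of disk p |
| SU | the family of target sets covered from some point |
| ω(s,U) | the shortest move that lets s cover U ∈ SU |
| h, δ | an integer h ≥ 100, and δ = 1/h |
| η, σ, C, Γ | η = δ²/10, σ = η/24, C = 8/η, Γ = h^h |

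The family SU has O(N²) members and is computed from the arrangement of unit circles about the targets. The distance ω(s,U) is attained at s, at the projection of s onto a circle, or at an intersection of two circles. It is therefore an algebraic number of constant degree.

Below, O(·) hides dependence on α only. A quantity is *bounded* if it is at most a function of δ and α.

### 3.2. Hardness of the Problem

We amplify the disk cover reduction used in [3,4].

**Theorem 1.** *Fix 0 < γ < 1. Unless P = NP, no polynomial-time algorithm finds, for every feasible MMTC instance, a schedule with at most M^(1−γ) extra sensors and at most N^(1−γ) uncovered targets. This holds whatever cost is allowed.*

**Proof.** It is NP-hard to decide whether q unit disks can cover n given points, where q ≤ n [16]. Take t = ⌈(2n)^(1/γ)⌉ + 1 distant copies of the points, and place tq sensors anywhere. If the answer is yes, this instance is feasible.

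If the answer is no, then in each copy the sensors serving it and its uncovered targets together number at least q + 1. So extra sensors and uncovered targets together number at least t. Since t > 2(tn)^(1−γ) ≥ M^(1−γ) + N^(1−γ), the algorithm would distinguish the two cases. □

## 4. Algorithms

This section proves our main theorem.

**Theorem 2.** *For fixed 0 < ε < 1 and α, a deterministic polynomial-time algorithm outputs a list of schedules with the following property. Suppose that some schedule has cost B, activates m sensors and covers k targets. Then the list contains:*

*(a) a schedule of cost at most (1 + ε)B that covers at least k targets and has at most εm extra sensors;*

*(b) a schedule of cost at most B that covers at least (1 − ε)k targets and has no extra sensor.*

Section 4.1 gives a dynamic program that optimizes over schedules of a restricted form. Sections 4.2–4.4 bring any schedule into this form with little loss. The random choices in those sections belong to the analysis only. Section 4.5 completes the proof.

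### 4.1. Dynamic Programming Algorithm

**Grids.** Choose i ∈ {1,…,h} and κ ∈ {1,…,Γ − 2}. For j ≥ 0 put L_j = h^i Γ^j. Grid j has its horizontal and vertical lines at the coordinates

L_j (n + κ/(Γ − 1)), n ∈ ℤ.

Cells are half-open. The grids are nested, because Γκ/(Γ − 1) = κ + κ/(Γ − 1). Each cell of grid j + 1 has Γ² children. Cells of grid 0 are *base cells*, and their side is bounded.

The origin is at distance at least L_j/Γ from every line of grid j. After polynomially many levels, one root cell therefore contains the whole input.

**Plans.** The *items* of a base cell Ω are the targets in it and the sensors starting in it. A *plan* for Ω consists of disjoint groups of items. Each group has a set U ∈ SU containing all its targets, and is of one of three kinds:

- A *local* group contains one sensor s and has price a_s + ω(s,U)^α.
- An *extra* group contains no sensor. Its price is the minimum of a_s + ω(s,U)^α over all input sensors s.
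- An *imported* group contains no sensor. It has price zero and will receive a sensor from another cell.

A sensor s in no group may be *offered* to other cells at price a_s. The *counters* of a plan are its numbers of imported groups, offered sensors, extra groups, and targets in groups. We only consider counters up to M + N.

A *basic set* is an initial segment of the sensors of Ω, or of the targets of Ω, sorted by a linear function with ties broken by index. In particular, a half-plane cuts out a basic set of sensors and one of targets. There are O((M + N)³) basic sets. A set of items is *H-simple* if it is a Boolean combination of at most H basic sets.

A set *splits* a group if it contains some but not all of its items.

**Definition 3.** *A plan is H-narrow if the items of Ω can be ordered so that every initial segment is H-simple and splits at most H groups.*

**Lemma 1.** *For fixed H and given counters, one can find in polynomial time a plan with these counters that is no more expensive than any H-narrow plan with these counters, if one exists.*

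**Proof.** A state consists of an H-simple set X of items already read, at most H + 1 open groups, and the counters. For an open group we record its kind, its set U, and whether it has received a sensor. There are polynomially many states.

A transition opens a group, closes a group, or adds one item to X. A local group can be closed only after receiving a sensor. A new target is skipped or given to an open group whose set U contains it. A new sensor is skipped, offered, or given to an open local group without a sensor. Prices and counters are updated accordingly.

Every item is read once, so a path that reads all items and closes all groups describes a plan. Conversely, an H-narrow plan gives such a path: open each group just before its first item and close it just after its last. A shortest-path computation finishes the proof. □

**Combining cells.** The table of a larger cell is indexed by the same four counters, except that only unmatched imported groups and unmatched offered sensors are counted.

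To fill it, enumerate one table entry for each child. For each ordered pair (Ω′,Ω″) of distinct children, also enumerate how many offered sensors of Ω′ are matched to imported groups of Ω″. Each match has price (1 + D)^α, where D is the supremum of the distances between points of Ω′ and Ω″. The number of children is bounded, so this takes polynomial time.

All prices are rounded up to rationals within a factor 1 + δ.

**Algorithm 1: COVER_DP(δ).**

```
Input: targets, sensors, activation costs.
Output: a list of schedules with their prices.
1: compute SU and all distances ω(s,U);
2: for each pair (i, κ) do
3:    fill the tables of the nonempty base cells by Lemma 1,
      with the constant H of Lemma 6;
4:    fill the tables of the larger nonempty cells bottom-up;
5:    output the schedule of every root entry
      that has no unmatched imported group;
6: end for
```

A destination covering a target of Ω″ is within distance 1 of Ω″. Hence each output schedule costs at most its price, and covers at least the number of targets recorded in its entry.

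### 4.2. A Normal Form for Short Moves

The *halo* of a disk p is the closed ball with centre p and radius min(Cℓ_p, 1). We first make the halos overlap only boundedly often. We repeatedly use the following fact:

if |z − b| ≤ |z − b′|, then (b − b′)·(z − (b + b′)/2) ≥ 0.  (1)

**Lemma 2.** *There is a bounded K with the following property. Every schedule can be replaced by one that uses a subset of its sensors, covers all its targets, and costs at most 1 + δ times as much. The new destinations are distinct, and every point of the plane lies in at most K halos.*

**Proof.** Delete redundant disks until every disk p covers a target t_p that no other disk covers. Let R_p = min(Cℓ_p, 1) and

f_p(x) = max(0, 4R_p − |x − p|).

For an integer J chosen below, let g(x) be the J-th largest value f_p(x), or zero if there are fewer than J disks. The function g is 1-Lipschitz. Put ρ(x) = g(x)/(36C), so ρ ≤ 1/9.

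*Construction.* Repeatedly choose an unclustered destination z with the largest ρ(z). Form a cluster with centre z from all unclustered destinations within distance ρ(z) of z. Distinct centres satisfy

|z − z′| ≥ max(ρ(z), ρ(z′)).  (2)

If a cluster has more than four disks, keep four and send their sensors to the points z + (±2ρ, ±2ρ), where ρ = ρ(z). Each kept destination shifts by at most 4ρ.

A target covered by the cluster is at a distance D ≤ 1 + ρ from z. Its squared distance to the nearest new point is at most D² − 4ρD + 8ρ². This convex function of D is at most 1 at D = 0 and at D = 1 + ρ. So the target stays covered.

*Cost.* Fix p, and consider the centres z with f_p(z) ≥ g(z) > 0. They lie within distance 4R_p ≤ 4 of p and satisfy ρ(z) ≤ R_p. We claim that their radii ρ(z) sum to O(R_p).

Divide them into O(1) sets of diameter at most 1/10. A set with one centre contributes at most R_p. In any other set, 9/10 < |t_z − z| ≤ 1 for every z. Subdivide it into O(1) parts such that, in each part, the directions of the vectors t_z − z are within 1/10 of one unit vector u.

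For z and z′ in one part, apply (1) to t_z and to t_z′. This gives |(z − z′)·u| ≤ |z − z′|/2. By (2), their projections perpendicular to u are at least ρ(z)/2 apart. These projections lie in an interval of length 8R_p, which proves the claim.

Every centre with g(z) > 0 is counted for at least J disks p. Therefore

Σ_z ρ(z)^α ≤ O(1/J) Σ_p R_p^α ≤ O(C^α/J) Σ_p ℓ_p^α.

By Minkowski's inequality, a sufficiently large bounded J keeps the cost within a factor 1 + δ.

*Overlap.* Let x lie in the new halo of a kept disk whose old destination p belongs to the cluster of z. Then

|x − p| ≤ R_p + 8Cρ(z) and |x − z| ≤ R_p + 9Cρ(z).

Fewer than J disks satisfy f_p(x) > g(x). For any other such disk, the first inequality gives 3R_p ≤ g(x) + 8Cρ(z). The second then gives

|x − z| ≤ (g(x) + g(z))/3.

Since g is 1-Lipschitz, it follows that g(x)/2 ≤ g(z) ≤ 2g(x) and |x − z| ≤ g(x). If g(x) = 0, then z = x. Otherwise, (2) leaves room for only O(C²) such centres. Each cluster keeps at most four disks, so K = J + O(C²) suffices. Finally, delete disks with repeated destinations. □

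### 4.3. Distributing a Schedule among the Cells

Start with a schedule from Lemma 2. We shall declare some disks *spoiled*, and treat them in one of two ways. In *mode (a)*, a spoiled disk is replaced by a few extra disks, each a copy of its sensor sent to the same destination. In *mode (b)*, it is deleted.

Choose i and κ uniformly at random. Independently, lay down a uniformly shifted grid of half-open squares of diameter σ, called *pixels*. Spoil a disk p in any of these cases:

1. Its sensing disk is not contained in one base cell.
2. Some L_j lies strictly between δℓ_p and ℓ_p/δ.
3. The points s_p and p are in different cells of the first grid with L_j ≥ ℓ_p/δ.
4. We have ℓ_p ≤ δσ, and s_p and p are in different pixels.

In mode (a), replace a spoiled disk by one extra disk for each of the at most four base cells it meets. An unspoiled disk belongs to the base cell containing it. It is *local* if its sensor starts there. Otherwise it is *imported*, and its sensor is offered by its starting cell.

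**Lemma 3.** *Each disk is spoiled with probability O(δ). The match for an imported disk p has price at most ((1 + 4δ)ℓ_p)^α before rounding.*

**Proof.** For fixed i, an interval of length λ contains a line coordinate of grid j with probability at most 2λ/L_j + 2/Γ. Since L_0 ≥ 1/δ, cases 1 and 3 have probability O(δ). So does case 4. The interval in case 2 contains at most two powers of h, and each is a side length for at most one value of i. That case has probability at most 2δ.

For an imported disk, consider the smallest cell containing both s_p and p. By cases 2 and 3, its children have side L_j ≤ δℓ_p. Hence 1 + D ≤ ℓ_p + 4L_j ≤ (1 + 4δ)ℓ_p. □

### 4.4. Making the Plan of a Cell Narrow

We need two geometric lemmas. Two pixels X and Y are *linked* if some point of X and some point of Y are at a distance in [1 − σ, 1]. Let u(X,Y) be the unit vector from the centre of X towards the centre of Y. For linked pixels,

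|y − x − u(X,Y)| ≤ 3σ for all x ∈ X and y ∈ Y.  (3)

Let b, b′ ∈ X, and suppose that some point of Y is at least as close to b as to b′. By (1) and (3),

(b − b′)·u(X,Y) ≥ −3σ|b − b′|.  (4)

Two unit vectors are *transversal* if the sine of their angle has absolute value at least η. Otherwise the lines they span make an angle less than 2η.

**Lemma 4.** *Let X be linked to Y and Y′, with u = u(X,Y) and u′ = u(X,Y′) transversal. Let b, b′ ∈ X. Suppose that some point of Y is at least as close to b as to b′, and some point of Y′ is at least as close to b′ as to b. Then*

(b − b′)·(u − u′) ≥ (η/2)|b − b′|.

**Proof.** Put Δ = b − b′. The inequality |sin(φ − ψ)| ≤ |cos φ| + |cos ψ| gives |Δ·u| + |Δ·u′| ≥ η|Δ|. By (4),

Δ·u ≥ |Δ·u| − 6σ|Δ| and −Δ·u′ ≥ |Δ·u′| − 6σ|Δ|.

Add these inequalities and use 12σ = η/2. □

**Lemma 5.** *Suppose that a horizontal line separates a set of targets from the distinct centres of some unit disks that cover them. Sort both sets by abscissa, breaking ties arbitrarily. Then there is a nondecreasing assignment of the targets to disks covering them.*

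**Proof.** By symmetry, let the targets be above the line. Assign t to the disk that reaches highest on the vertical line through t, breaking ties by a fixed order. This disk covers t. Targets with equal abscissas get the same disk. Among disks with equal abscissas, only the highest is used.

Suppose that targets with abscissas x < x′ are assigned to centres with abscissas b > b′, respectively. Both x − b′ and x′ − b lie strictly between x − b and x′ − b′. The function F(w) = √(1 − w²) is strictly concave, so

F(x − b′) + F(x′ − b) > F(x − b) + F(x′ − b′).

Exchanging the two disks would then increase the height reached on at least one of the two vertical lines, a contradiction. □

**Lemma 6.** *There is a bounded H with the following property. In each base cell Ω, one can further spoil each local disk with probability O(δ), and assign targets to disks, so that the resulting plan is H-narrow.*

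*In mode (a), every target of Ω covered by its disks is assigned, and each extra or newly spoiled disk becomes at most ten extra disks. In mode (b), each such target is assigned with probability 1 − O(δ).*

**Proof.** We mark a bounded number of disks *special*. They will not be spoiled or copied, and their groups may be split by every initial segment. Only a bounded number of pixels are within distance 1 of Ω.

*Step 1: long moves and representatives.* Mark special every local or imported disk with ℓ_p > δσ. Their halos have radius at least δσ, so their number is bounded by Lemma 2. They include all imported disks.

In every pixel containing a destination, choose one disk as a representative and mark it special. Assign to the representatives all targets of Ω that they cover. Call the other covered targets of Ω *remaining*.

If a disk p covers a remaining target t, then |t − p| > 1 − σ, since otherwise the representative of its pixel would cover t. So the pixels of p and t are linked.

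*Step 2: a direction for every target.* Fix a pixel Z. A target is *covered from* a pixel Q if a disk centred in Q covers it. Consider pixels Q and Q′ linked to Z, with u(Z,Q) and u(Z,Q′) transversal.

Among the remaining targets in Z, let A consist of those covered from Q but not from Q′. Let A′ consist of those covered from Q′ but not from Q. Lemma 4 applies to every b ∈ A and b′ ∈ A′. Hence some half-plane contains A and misses A′. Fix one for each such unordered pair of pixels.

For each target t in Z, form a digraph on the pixels linked to Z. For each pair above, draw the arc Q′ → Q if t is in the half-plane, and Q → Q′ otherwise. If t is remaining, the pixels from which it is covered form a nonempty set that no arc leaves. This set contains a sink strongly connected component.

By a rule depending only on the digraph, choose a pixel Q_t in a sink component, and put v_t = u(Q_t,Z). Distinct sink components have no arc between them. Thus a remaining target t is covered from a pixel Q for which u(Q,Z) and v_t are not transversal. Assign t to a nearest destination in such a pixel Q.

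The vector v_t is defined for every target of Ω. It is determined by membership in a bounded number of half-planes, including those bounding the pixels.

*Step 3: a direction for every disk.* Call a disk in Q *wide* if Step 2 assigned to it targets in pixels Z and Z′ with u(Q,Z) and u(Q,Z′) transversal.

Each triple (Q,Z,Z′) admits at most one such disk. Indeed, if p and p′ are two, apply Lemma 4 to (p,p′) and to (p′,p). Adding gives 0 ≥ η|p − p′|. Mark all wide disks special, and delete all disks without targets.

For every nonspecial disk p, choose one of its targets. The *type* of p is the pair (Q,Z) of pixels containing p and that target. Put u_p = u(Q,Z). There are boundedly many types.

For every target t assigned to p, the lines spanned by u_p and v_t make an angle less than 4η. Moreover, (4) shows that disks p and p′ of the same type satisfy

|(p − p′)·u_p| ≤ 3σ|p − p′|.  (5)

*Step 4: separating the sensors.* Consider two types with the same first pixel Q and transversal vectors u and u′. Let P and P′ be their sets of nonspecial local disks after Step 3, and suppose both are nonempty. Put w = u − u′. By Lemma 4,

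(p − p′)·w ≥ (η/2)|p − p′| for all p ∈ P and p′ ∈ P′.

Let p₀ minimize p·w on P, and let p₀′ maximize it on P′. Put τ = (p₀ + p₀′)·w/2. If p ∈ P has s_p·w ≤ τ, then

2ℓ_p ≥ p·w − τ ≥ (p − p₀′)·w/2 ≥ (η/4)|p − p₀′|.

Thus p₀′ lies in the halo of p, and at most K disks of P have this property. Likewise, at most K disks p′ ∈ P′ have s_p′·w > τ. Mark these disks special, for every such pair of types.

Each type with local disks now has a *region*: its first pixel, intersected with its side of each of these lines. A nonspecial local disk has its sensor in the region of its type, by case 4 of Section 4.3. Types with transversal vectors have disjoint regions.

*Step 5: classes and strips.* Divide the directions modulo π into h arcs of length πδ, with a uniformly random rotation. Call these arcs *classes*. For each class c, take Cartesian coordinates (x_c,y_c) whose y-axis has the middle direction of c. Shift y_c by an independent uniform number in [0,1).

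The class of a target t is the class of v_t. If t has class c and is assigned to a nonspecial disk p, then Step 2 and (3) give

1 − δ ≤ cos(2δ) − 3σ ≤ |y_c(t) − y_c(p)| ≤ 1.  (6)

Let p be a nonspecial local disk, and let c be the class of u_p. Spoil p if u_p is within angle δ² of a class boundary, or if y_c(p) is within δ of an integer. This has probability O(δ). Otherwise call p *regular*, of class c.

Since 4η < δ², all targets of a regular disk p have class c. If ⌊y_c(p)⌋ = n, then by (6) these targets satisfy ⌊y_c(t)⌋ = n ± 1. Also ⌊y_c(s_p)⌋ = n.

Regular disks of different classes have transversal vectors. We can therefore give class c to all sensors in the regions of the types of regular disks of class c. Give all other sensors one fixed class. The class of every item is now determined by a bounded number of half-planes.

For each class c and integer n, define three lists, each sorted by x_c with ties broken by index:

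- T(c,n) consists of the targets of class c with ⌊y_c⌋ = n.
- S(c,n) consists of the sensors of class c with ⌊y_c⌋ = n.
- P(c,n) consists of the regular disks of class c with ⌊y_c⌋ = n.

Boundedly many lists are nonempty, and every item lies in exactly one. In any order of the items that respects the lists, every initial segment is therefore H-simple for a bounded H.

*Step 6: monotone assignments.* In mode (b), delete the spoiled disks and leave their targets unassigned. The assignment was fixed before Step 5, so each target is lost with probability O(δ).

In mode (a), consider each disk that is newly spoiled, or is extra and not special. Replace it by one extra disk for each pair (c, ⌊2y_c(t)⌋) occurring among its targets t, where c is the class of t. Its targets have at most two classes and meet at most five half-strips in each. This creates at most ten disks.

By (6), the centre of each new disk is above or below its half-strip. For each class, half-strip and side, reassign the targets among these disks by Lemma 5. An initial segment of a target list then splits at most one group in each such family.

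In both modes, use Lemma 5 to reassign the targets that P(c,n) serves in T(c,n + 1). Do the same for those it serves in T(c,n − 1).

*Step 7: the order.* Merge P(c,n) with T(c,n + 1) so that the targets assigned to p come after p and before its successor in P(c,n). Monotonicity makes this possible. Separately, merge P(c,n) with T(c,n − 1) in the same way. Also merge P(c,n) with S(c,n) according to x_c.

Join two lists by an edge if they have been merged. The resulting graph is a forest. Hence all the merges extend to one linear order: root each tree, and insert each list into the gaps of its parent list as their merge prescribes. The restriction of this order to the items is the order we use.

Fix an initial segment I of the full order. It splits boundedly many special and extra groups, so only regular groups need to be counted.

Let p ∈ P(c,n) be any disk other than the last member of P(c,n) in I. Each target of p is in I exactly when p is. So its group is split only if I separates p from s_p.

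The lists P(c,n) and S(c,n) were merged by x_c. Hence there is one number x* such that all these separated disks satisfy |x_c(p) − x*| ≤ ℓ_p.

Among the separated disks of one type, let p₀ have the shortest move. The vector of the type is within angle 2δ of the y_c-axis. By (5), every separated disk p of this type satisfies

|p − p₀| ≤ 2|x_c(p) − x_c(p₀)| ≤ 4ℓ_p.

As also |p − p₀| ≤ σ, the halo of p contains p₀. There are thus at most K such disks for each list and type. So I splits a bounded number of groups. Finally, delete the groups left without targets. □

### 4.5. Budget-Preserving Algorithm and Proof of the Main Theorem

Algorithm 1 may exceed the cost B slightly. The next algorithm removes this excess.

**Algorithm 2: COVER_BUDGET(ε).**

```
Input: targets, sensors, activation costs.
Output: a list of schedules without extra sensors.
1: β ← ε/3; choose δ = 1/h sufficiently small in terms of β and α;
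2: for each set G of at most ⌈1/β⌉ pairs (s,U) with distinct sensors do
3:    for each (s,U) in G, send s to a nearest point covering U;
4:    remove these sensors and the targets in these sets;
5:    run COVER_DP(δ) on the rest;
6:    output G together with each result that has no extra sensor;
7: end for
```

**Proof of Theorem 2.** Apply Lemmas 2, 3 and 6 to the given schedule. We obtain H-narrow plans for the base cells and a matching of offered sensors to imported groups. Excluding extra groups, their total price is at most

(1 + δ)²(1 + 4δ)^α B = (1 + O(δ))B.

Algorithm 1 tries every pair (i,κ). For every outcome of the random choices, it therefore outputs a schedule that has no greater price, has no more extra sensors, and covers at least as many targets as these plans assign.

*Part (a).* Use mode (a). No target is lost. Each disk is spoiled at some stage with probability O(δ). It then produces at most 40 extra disks, none costing more than itself.

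The expected number of extra disks is thus O(δ)m, and their expected price is O(δ)B. By Markov's inequality, in some outcome both quantities are at most three times their expectations. Choosing δ small enough proves (a).

*Part (b).* Use mode (b). In each of the two spoiling stages, each covered target is lost with probability O(δ). For small enough δ, we obtain the following statement:

(∗) For any schedule, Algorithm 1 outputs one without extra sensors whose price is at most 1 + β times its cost, and whose coverage is at least 1 − β times its coverage.

Now assign each of the k targets of the given schedule to one sensor covering it. Let G consist of the ⌈1/β⌉ active sensors with the most assigned targets, paired with the sets they cover. If there are fewer active sensors, take them all. Let G cover k_G targets. Every other active sensor has at most βk assigned targets. Let B′ be the total cost of these other sensors.

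Sort those of positive cost by increasing ratio of assigned targets to cost. Delete the shortest prefix of cost at least βB′. Without its last sensor, this prefix has at most βk assigned targets, because it has the smallest ratios. So at most 2βk targets are lost.

The instance left after Line 4 therefore has a schedule of cost at most (1 − β)B′ that covers at least k − k_G − 2βk targets. By (∗), Algorithm 2 outputs a schedule of cost at most

(B − B′) + (1 + β)(1 − β)B′ ≤ B.

It covers at least k_G + (1 − β)(k − k_G − 2βk) ≥ (1 − ε)k targets. Both algorithms run in polynomial time, and the union of their outputs is the required list. □

The proof bounds the price of each required schedule, where in Algorithm 2 the price includes the exact cost of G. A price is a rational number plus a bounded number of algebraic numbers of constant degree. Prices can therefore be compared exactly in polynomial time, with each other and with a rational budget.

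## 5. Performance Guarantees

We report no simulations, because the exponent of the running time grows very quickly with 1/ε. We state instead what Theorem 2 gives for each problem.

**Corollary 1.** *Suppose that an MMTC instance has an optimal schedule of cost OPT with m active sensors. For fixed ε > 0, one can find each of the following in polynomial time:*

1. *a schedule covering all targets, with cost at most (1 + ε)OPT and at most εm extra sensors;*
2. *a schedule covering at least (1 − ε)N targets, with cost at most OPT and no extra sensor.*

*In item 1, the algorithm is given m. Any upper bound on m, such as min(M,N), may be given instead, and it then replaces m in the guarantee.*

**Proof.** Apply Theorem 2 with k = N. Among the listed schedules that meet the coverage and sensor requirements, choose one of least price. □

**Corollary 2.** *MTCTB has a PTAS.*

**Proof.** Among the schedules output by Algorithm 2 with price at most B, choose one covering the most targets. □

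**Corollary 3.** *Given points and static unit disks with nonnegative costs, there is a PTAS for covering the most points within a budget. There is also a PTAS for covering at least k points at minimum cost.*

**Proof.** Place a sensor at each centre and take α = 1. Let λ be the least positive value of |s − t| − 1 over sensors s and targets t, or 1 if there is none. Scale the disk costs and the budget so that the disk costs sum to less than λ/2, and use them as activation costs.

Compared with a static solution, the schedules of Theorem 2 cost less than λ. No move in them brings a new target into range. Return all sensors to their starting points and merge copies of the same sensor. Parts (b) and (a) give the two claims. □

Table 2 compares these guarantees with the best earlier ones known to us. The k-sink problem is the case of N sensors at each station, where extra sensors are permitted anyway.

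**Table 2.** Polynomial-time guarantees for equal sensing radii in the plane.

| Problem | Earlier | This paper |
|---|---|---|
| MMTC | heuristics [1,2] | bicriteria schemes of Corollary 1 |
| MTCTB | 1 − 1/e − ε [9] | 1 − ε |
| Budgeted coverage by static unit disks | 1 − 1/e + Ω(1) [12] | 1 − ε |
| k-sink MMTC | 1 + ε [5,6] | recovered as a special case |
| Weighted unit disk cover | 1 + ε [10] | recovered, also for partial cover |

## 6. Discussion

For a finite fleet with equal sensing radius in the plane, coverage under a total movement budget can be approximated to any fixed accuracy. For MMTC, an arbitrarily small fixed fraction of extra sensors or of missed targets overcomes the hardness of feasibility. Theorem 1 shows that a polynomially smaller allowance does not.

One qualification applies to the bound εm stated in the abstract. The output list always contains a schedule meeting it, but selecting that schedule requires knowing m. Without this knowledge, the guarantee for the selected schedule is ε·min(M,N) extra sensors.

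Our results do not apply to the strict individual distance limits of [3,8], because the analysis lengthens some moves. The schemes also establish what is possible in polynomial time rather than what is practical. It remains open whether the same guarantees can be obtained in time f(ε)·poly(M,N), and whether they extend to unequal sensing radii.
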